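\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=80pt, bottom=90pt, left=70pt, right=70pt]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Quadratic M-convex functions on arbitrary matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quadratic M-convex functions have been characterized when the effective domain is a hyperplane, or is cut out by infinite quadratic coefficients. We determine them on every effective domain. An M-convex function that is quadratic on its domain is always an affine function plus a positive combination of squares indexed by a laminar family, and we identify the sets that can occur in the family. We also give a polynomial-time algorithm that decides whether a quadratic function has such a representation on the bases of a matroid given by an oracle. This was known for direct sums of rank-one matroids, that is, for binary valued constraint satisfaction problems. Testing M-convexity itself turns out to be harder. It takes polynomial time if the matroid is given by linear inequalities and one base, is co-NP-complete if it is given by a matrix, and requires exponentially many queries if it is given by an oracle.
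\end{abstract}

\section{Introduction}
Let $[n]:=\{1,\dots,n\}$, let $\chi_i$ be the $i$th unit vector, and write $x(X):=\sum_{i\in X}x_i$ for $X\subseteq[n]$. Consider a function $f:\mathbf{Z}^n\to\mathbf{R}\cup\{+\infty\}$ whose effective domain $\dom f:=\{x\mid f(x)<+\infty\}$ is nonempty. It is \emph{M-convex}~\cite{M96,M03} if the following holds.
\begin{description}
\item[Exchange Axiom:] Whenever $x,y\in\dom f$ and $x_i>y_i$, some $j$ with $x_j<y_j$ satisfies
\[
f(x)+f(y)\ge f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j).
\]
\end{description}
The effective domains of such functions are the \emph{M-convex sets}. Inside $\{0,1\}^n$, these sets are the base families of matroids, and the functions are the negatives of valuated matroids~\cite{DW92}.

For an M-convex set $D$ and a real polynomial $q$ of degree at most two, let $q_D$ be equal to $q$ on $D$ and to $+\infty$ elsewhere. A \emph{laminar representation of $q$ on $D$} is an identity
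\begin{align}\label{eq:rep}
q(x)=\ell(x)+\sum_{X\in\cL}c_X\,x(X)^2\qquad(x\in D),
\end{align}
where $\ell$ is affine, every $c_X$ is positive, and $\cL\subseteq 2^{[n]}$ is laminar (any two members are nested or disjoint).

The case where $D$ consists of all vectors with a given sum is classical~\cite{HM04,MS04}. There, $q_D$ is M-convex exactly when $q$ has a laminar representation. For 0-1 vectors with sum $r$, $2\le r\le n-2$, this amounts to the following condition on the coefficients $a_{ij}$ of $x_ix_j$:
\begin{align}\label{eq:4pt}
a_{ij}+a_{kl}\ge\min\{a_{ik}+a_{jl},\,a_{il}+a_{jk}\}\qquad(i,j,k,l\text{ distinct}).
\end{align}
Iwamasa~\cite{I18} introduced the quadratic M-convexity testing problem (QMCTP), in which the domain is made smaller by allowing $a_{ij}=+\infty$. He showed that the M-convex domains obtained in this way are truncations of partition matroids, apart from loops. They fall into three types. On the first, (\ref{eq:4pt}) still characterizes M-convexity. On the other two, it is not necessary, and every quadratic M-convex function is affine.

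Infinite coefficients thus reach very few matroids. We ask which quadratic M-convex functions live on all the others, and we study the following problem, \emph{QMCTP over matroids}.
\begin{description}
\item[Given:] An M-convex set $D\subseteq\{0,1\}^n$ and a quadratic polynomial $q$ with rational coefficients.
\item[Question:] Is $q_D$ M-convex?
\end{description}
Now (\ref{eq:4pt}) is not sufficient either. For example, let
\begin{align}\label{eq:ex}
D:=\{x\in\{0,1\}^6\mid x([6])=3,\ x_1+x_2+x_3\le 2\},\qquad q(x):=(x_1+x_4)^2 .
\end{align}
Then (\ref{eq:4pt}) holds, but the exchange axiom fails for $x=\chi_1+\chi_3+\chi_5$, $y=\chi_2+\chi_3+\chi_4$, and $i=1$.

Call $X\subseteq[n]$ \emph{decoupling} for $D$ if, for all $x,y\in D$ with $x(X)=y(X)$, the vector that agrees with $x$ on $X$ and with $y$ outside $X$ belongs to $D$. Our first result describes all quadratic M-convex functions.

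\begin{thm}\label{thm:char}
Let $D\subseteq\mathbf{Z}^n$ be any M-convex set, and let $q$ be a polynomial of degree at most two. Then $q_D$ is M-convex if and only if $q$ has a laminar representation on $D$ in which every member of $\cL$ is decoupling for $D$.
\end{thm}

In particular, every M-convex function that is quadratic on its domain extends to a quadratic M-convex function on a whole hyperplane. For a connected matroid, the decoupling sets are those that cross no facet-defining set of the base polytope (Proposition~\ref{prop:facet}). Moreover, the representation is then unique up to affine terms and complementation (Remark~\ref{rem:unique}).

A laminar representation is useful even when its sets are not decoupling. It writes $q_D$ as the sum of two M-convex functions, namely the right-hand side of (\ref{eq:rep}) on the hyperplane containing $D$, and the indicator function of $D$. Hence $q$ can be minimized over the bases of a matroid in polynomial time by valuated matroid intersection~\cite{M96b}. The difficulty is that (\ref{eq:rep}) is required only on $D$, so it cannot be read off from the coefficients of $q$. Hirai--Iwamasa--Murota--\v{Z}ivn\'y~\cite{HIMZ19} overcame this when $D$ is a direct sum of rank-one matroids, and thereby obtained a new tractable class of binary valued constraint satisfaction problems. We remove the restriction on the matroid.

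\begin{thm}\label{thm:algo}
Given an independence oracle for a matroid with base family $D$ and a rational quadratic polynomial $q$, one can in polynomial time either find a laminar representation of $q$ on $D$ or decide that none exists.
\end{thm}

By Theorem~\ref{thm:char}, this algorithm decides whether $q$ agrees on $D$ with a quadratic M-convex function on \emph{any} domain containing $D$. Applied to graphic matroids, it recognizes a tractable class of the quadratic minimum spanning tree problem on every graph. This class contains the linearizable instances ($\cL=\emptyset$) studied by \'Custi\'c--Punnen~\cite{CP18}.

The smaller class of functions that are M-convex on $D$ itself is harder to recognize.

\begin{thm}\label{thm:test}
For QMCTP over matroids, the following hold.
\begin{description}
\item[(1):] It is co-NP-complete if $D$ is given as the family of column bases of a rational matrix.
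\item[(2):] If $D$ is given by an independence oracle and $n\ge4$ is even, every deterministic algorithm makes at least $\binom{n-2}{n/2-1}$ queries in the worst case, even for $q=x_1x_2$.
\item[(3):] It is solvable in polynomial time if the M-convex set $D$ is given as the set of 0-1 solutions of a rational system of linear inequalities, together with one point of $D$.
\end{description}
\end{thm}

Our proofs combine the local exchange argument of~\cite{I18} with Tutte's linking theorem~\cite{T65}. The quantity $\beta$ in Section~\ref{sec:algo} adapts the split indices of Buneman~\cite{B71} and Bandelt--Dress~\cite{BD92} to the quadruples that the matroid allows us to observe. The division of the algorithm into a decomposition phase and a laminarization phase comes from~\cite{HIMZ19}, and was also used for quartet systems in~\cite{HI19}. Our decomposition phase is new. For the laminarization phase on disconnected matroids, we call the algorithm of~\cite{HIMZ19}. Decoupling sets are closely related to the hyperplane splits of base polytopes studied in~\cite{CR11}.

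Section~\ref{sec:hard} proves parts (1) and (2) of Theorem~\ref{thm:test}. Section~\ref{sec:char} proves Theorem~\ref{thm:char}. Section~\ref{sec:algo} presents the algorithm, and proves Theorem~\ref{thm:algo} and part (3) of Theorem~\ref{thm:test}.

\section{Hardness of QMCTP over Matroids}\label{sec:hard}
We first determine when a function with a given laminar representation is M-convex, and then derive the negative results. Except in Section~\ref{subsec:lattice}, $D\subseteq\{0,1\}^n$ is the base family of a matroid $M$ of rank $r$, and
\[
q(x)=a_0+\sum_{i}a_ix_i+\sum_{i<j}a_{ij}x_ix_j\qquad(a_{ji}=a_{ij}).
\]

A \emph{pairing} of a four-element set $Q=\{i,j,k,l\}$ is a partition $ij|kl$ of $Q$ into two pairs. Put $s(ij|kl):=a_{ij}+a_{kl}$, and abbreviate $z+\chi_i+\chi_j$ to $z+ij$. For $z\in\{0,1\}^n$ vanishing on $Q$, define
\[
\Pi(z,Q):=\{\,ij|kl\text{ a pairing of }Q\mid z+ij\in D\text{ and }z+kl\in D\,\}.
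\]
The exchange axiom for $D$ shows that $\Pi(z,Q)$ is empty or contains at least two of the three pairings of $Q$. Expanding $q$ shows that
\begin{align}\label{eq:expand}
q(z+ij)+q(z+kl)-s(ij|kl)\quad\text{is the same for all three pairings of }Q.
\end{align}

\begin{lem}\label{lem:local}
$q_D$ is M-convex if and only if, on every nonempty $\Pi(z,Q)$, the minimum of $s$ is attained at least twice.
\end{lem}
\begin{proof}
A function with an M-convex domain is M-convex if and only if the exchange axiom holds for all $x,y$ with $\|x-y\|_1=4$~\cite[Theorem~6.4]{M03}. Such pairs have the form $z+ij$, $z+kl$. By (\ref{eq:expand}), the condition says that each $P\in\Pi(z,Q)$ admits another $P'\in\Pi(z,Q)$ with $s(P')\le s(P)$.
\end{proof}

For disjoint sets $I$ and $K$, we say that $X$ \emph{separates} $I|K$ if it contains one of them and is disjoint from the other. Given a representation (\ref{eq:rep}), let $w(I|K)$ be the sum of $c_X$ over all $X\in\cL$ that separate $I|K$.

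\begin{lem}\label{lem:laminar}
Suppose that $q$ has a laminar representation {\rm(\ref{eq:rep})} on $D$.
\begin{description}
\item[(a):] At most one pairing $P$ of $Q$ has $w(P)>0$, and $s-2w$ is constant on each $\Pi(z,Q)$.
\item[(b):] A set $X\subseteq[n]$ is decoupling if and only if it separates no member of any $\Pi(z,Q)$ with $|\Pi(z,Q)|=2$.
\item[(c):] $q_D$ is M-convex if and only if every member of $\cL$ is decoupling.
\end{description}
\end{lem}
\begin{proof}
(a). Two sets that separate different pairings of $Q$ are neither nested nor disjoint. This gives the first claim. For the polynomial $x(X)^2$, the value $s(P)$ is twice the number of pairs of $P$ contained in $X$. If $|X\cap Q|\neq2$, it does not depend on $P$. If $|X\cap Q|=2$, it is $2$ for the pairing separated by $X$ and $0$ for the others. The second claim follows by applying (\ref{eq:expand}) to both sides of (\ref{eq:rep}).

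By (a), the minimum of $s$ on a three-element $\Pi(z,Q)$ is always attained twice. On a two-element $\Pi(z,Q)$, it is attained twice exactly when $w$ vanishes there. Hence $q_D$ is M-convex if and only if every $X\in\cL$ satisfies the condition in (b). So it remains to prove (b), which concerns only $D$ and $X$.

Let $X$ be decoupling, and let $ij|kl\in\Pi(z,Q)$ with $i,j\in X$ and $k,l\notin X$. We may assume $ik|jl\in\Pi(z,Q)$. The vectors $z+ik$ and $z+jl$ have the same sum over $X$. Recombining them gives $z+il,\ z+jk\in D$, so $|\Pi(z,Q)|=3$.

Conversely, let $X$ satisfy the condition in (b). By the above, $(x(X)-m)^2$ is M-convex on $D$ for every integer $m$. If $\{x\in D\mid x(X)=m\}$ is nonempty, it is the set of minimizers of this function, and hence the base family of a matroid. Since $x(X)$ is constant on it, this matroid is the direct sum of a matroid on $X$ and a matroid on $[n]\setminus X$. Thus $X$ is decoupling.
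\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}~{\rm(1)} and~{\rm(2)}]
(1). A violation of the exchange axiom is a certificate, so the problem is in co-NP. It is NP-complete to decide whether a rational $r\times n$ matrix has a singular $r\times r$ submatrix~\cite{K95}. We may assume that the matrix has rank $r$ and that its matroid $M$ has no loop or coloop, since the answer is otherwise immediate. The question is then whether $M$ fails to be uniform.

We claim that $M$ is uniform if and only if every two-element set is decoupling. The only-if part is clear. For the converse, let $x$ be a base with $x_e=1$ and $x_{e'}=0$. As $e$ is not a coloop and $e'$ is not a loop, some base $y$ has $y_e=0$ and $y_{e'}=1$. Since $\{e,e'\}$ is decoupling, $x-\chi_e+\chi_{e'}$ is a base. So all exchanges are possible, and $M$ is uniform.

Form a block-diagonal matrix with one copy of the given matrix for each pair $\{e,e'\}$. Let $q$ be the sum of the squares $(x_e+x_{e'})^2$, each taken in the variables of its own copy. This is a laminar representation. By Lemma~\ref{lem:laminar}~(c), $q$ is M-convex on the bases of the new matrix if and only if $M$ is uniform.

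(2). Let $n=2r$. The function $x_1x_2$ is M-convex on the bases of the uniform matroid of rank $r$. For an $r$-set $H$ with $1\in H$ and $2\notin H$, removing the single base $H$ leaves a matroid in which $\{1,2\}$ is not decoupling. By Lemma~\ref{lem:laminar}~(c), $x_1x_2$ is not M-convex on it. The two independence oracles differ only at $H$. Hence, on the uniform matroid, a correct algorithm must query all $\binom{2r-2}{r-1}$ such sets.
\end{proof}

\section{Characterization of Quadratic M-Convexity on Arbitrary Domains}\label{sec:char}
In view of Lemma~\ref{lem:laminar}, the main task is to show that a laminar representation exists. We do this for matroids first, and then pass to the integer lattice.

\subsection{Linked Pairings}
Let $\rho$ be the rank function of $M$. The \emph{connectivity function} of $M$ is
\[
\lambda(X):=\max_{x\in D}x(X)-\min_{x\in D}x(X)=\rho(X)+\rho([n]\setminus X)-r .
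\]
It is symmetric and submodular. If $\lambda(X)\le1$, then $x(X)^2$ is affine on $D$. The \emph{components} of $M$ are the minimal nonempty sets $A$ with $\lambda(A)=0$. They partition $[n]$, and $M$ is \emph{connected} if there is only one. We say that $X$ \emph{cuts} $A$ if $\emptyset\ne X\cap A\ne A$. The value $\lambda(X)$ is at least the number of components that $X$ cuts. See~\cite{O11} for these facts.

A pairing of $Q$ is \emph{linked} if it belongs to $\Pi(z,Q)$ for some $z$.

\begin{thm}[Tutte~\cite{T65}; see {\cite[Section~8.5]{O11}}]\label{thm:tutte}
For disjoint $I,K\subseteq[n]$, the minimum of $\lambda(X)$ over $I\subseteq X\subseteq[n]\setminus K$ equals the maximum of $\lambda_N(I)$ over all minors $N$ of $M$ with ground set $I\cup K$. Here $\lambda_N$ is the connectivity function of $N$.
\end{thm}

\begin{lem}\label{lem:link}
\begin{description}
\item[(a):] A pairing is linked if and only if every set $X$ separating it has $\lambda(X)\ge2$.
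\item[(b):] If $i,k$ are distinct elements of one component and $j,l$ are distinct elements of another, then $ij|kl$ is linked.
\item[(c):] If $ij|kl$ is linked then, after possibly interchanging $k$ and $l$, the elements $i,k$ lie in a common component, and so do $j,l$.
\item[(d):] Let $ij|kl$ be linked, and let $e\notin\{i,j,k,l\}$ lie in a component that meets $\{i,j,k,l\}$. Then $ie|kl$ or $je|kl$ is linked.
\item[(e):] Every $X$ with $\lambda(X)\ge2$ separates a linked pairing.
\end{description}
\end{lem}
\begin{proof}
(a). The only-if part is immediate from the definition of $\lambda$. For the converse, Theorem~\ref{thm:tutte} gives a minor $N$ on $\{i,j,k,l\}$ with $\lambda_N(\{i,j\})=2$. Then $\{i,j\}$ and $\{k,l\}$ are both bases of $N$. Write $N$ as the result of contracting an independent set and deleting a coindependent set. The characteristic vector $z$ of the contracted set satisfies $z+ij,\ z+kl\in D$.

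(b). Every set separating $ij|kl$ cuts two components, so (a) applies.

(c). The bases $z+ij$ and $z+kl$ have the same sum over each component.

(d). Suppose not. By (a), there are sets $X\supseteq\{i,e\}$ and $Y\supseteq\{j,e\}$ that avoid $k,l$ and satisfy $\lambda(X),\lambda(Y)\le1$. By (c), the component of $e$ contains $k$ or $l$, so $\lambda(X\cap Y)\ge1$. Submodularity gives $\lambda(X\cup Y)\le1$. But $X\cup Y$ separates $ij|kl$, which contradicts (a).

(e). Choose $x,y\in D$ with $x(X)-y(X)\ge2$ and $\|x-y\|_1$ minimum. If an element of $\supp x\setminus\supp y$ were outside $X$, exchanging it would move $x$ closer to $y$ without decreasing $x(X)$. So $\supp x\setminus\supp y\subseteq X$, and similarly $\supp y\setminus\supp x$ avoids $X$. Each exchange towards $y$ now lowers $x(X)$ by one. By minimality, both differences have exactly two elements, and they form the required pairing.
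\end{proof}

For a linked pairing $P$ of $Q$, define
\begin{align}\label{eq:beta}
\beta(P):=\frac12\Bigl(s(P)-\min\{s(P')\mid P'\text{ is a linked pairing of }Q\}\Bigr).
\end{align}
The next lemma says that $w$ can be observed on linked pairings. The separation argument in (b) is taken from~\cite{I18}. For spanning trees, the only-if part of (b) is the ``backbone'' argument of~\cite{CP18}.

\begin{lem}\label{lem:beta}
\begin{description}
\item[(a):] For any laminar representation of $q$ on $D$ and any linked pairing $P$, we have $w(P)=\beta(P)$.
\item[(b):] $q$ is affine on $D$ if and only if $\beta(P)=0$ for every linked pairing $P$.
\end{description}
\end{lem}
\begin{proof}
(a). Any two nonempty sets $\Pi(z,Q)$ and $\Pi(z',Q)$ intersect. By Lemma~\ref{lem:laminar}~(a), $s-2w$ is therefore constant on all linked pairings of $Q$. There are at least two of these, so one of them has $w=0$.

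(b). The only-if part is (a) with $\cL=\emptyset$. If $\beta$ vanishes, both $q_D$ and $(-q)_D$ are M-convex by Lemma~\ref{lem:local}. The M-separation theorem~\cite[Theorem~8.15]{M03} says that an affine function lies between an M-convex function and an M-concave function below it, provided that their domains intersect. Hence $q$ is affine on $D$.
\end{proof}

\subsection{The Case of Matroids}
We use two elementary facts about an M-convex function $f$ on $\{0,1\}^n$.

First, the restriction of $f$ to the points of $\dom f$ that maximize a given linear function is M-convex. Indeed, an exchange preserves $x+y$.

Second, suppose that $x(X)$ is constant on $\dom f$, and write $x=(u,v)$ with $u=x|_X$. Then $\dom f$ is a product of two base families, and on this product
\begin{align}\label{eq:sep}
f(u,v)+f(u',v')=f(u,v')+f(u',v).
\end{align}
If $u,u'$ differ by a single exchange and so do $v,v'$, the exchange axiom gives both inequalities in (\ref{eq:sep}). The general case follows by summing along sequences of exchanges.

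\begin{proof}[Proof of Theorem~\ref{thm:char} for $D\subseteq\{0,1\}^n$]
By Lemma~\ref{lem:laminar}~(c), it suffices to show that $q$ has a laminar representation on $D$ whenever $f:=q_D$ is M-convex. We use induction on $n$. If $n\le3$, there are no pairings, and $q$ is affine on $D$ by Lemma~\ref{lem:beta}~(b). Let $n\ge4$.

(Case 1: $\lambda(X)\ge2$ whenever $2\le|X|\le n-2$). Every pairing is linked by Lemma~\ref{lem:link}~(a). Hence Lemma~\ref{lem:local} gives (\ref{eq:4pt}) for all distinct $i,j,k,l$. We finish by the standard argument for tree metrics.

By (\ref{eq:4pt}) with $l=n$, the numbers $\hat a_{ij}:=a_{ij}-a_{in}-a_{jn}$ $(i,j<n)$ satisfy $\hat a_{ij}\ge\min\{\hat a_{ik},\hat a_{jk}\}$. Thus, for each $\theta$, the condition ``$i=j$ or $\hat a_{ij}\ge\theta$'' is an equivalence relation on $[n-1]$. The classes of all these relations form a laminar family. Consequently, with $\gamma:=\min\hat a_{ij}$, there are a laminar family $\cL$ on $[n-1]$ and positive numbers $c_X$ such that $\hat a_{ij}=\gamma+2\sum_{X\in\cL:\,i,j\in X}c_X$. Put $b_i:=a_{in}+\gamma/2$ for $i<n$ and $b_n:=-\gamma/2$. Then
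\[
a_{ij}=b_i+b_j+2\sum_{X\in\cL:\ i,j\in X}c_X\qquad(1\le i<j\le n).
\]
Since $\sum_{i<j}(b_i+b_j)x_ix_j=(r-1)\sum_ib_ix_i$ on $D$, we obtain (\ref{eq:rep}).

(Case 2: $\lambda(X)\le1$ for some $X$ with $2\le|X|\le n-2$). Let $Y:=[n]\setminus X$ and $\varepsilon(x):=x(X)-\min_{y\in D}y(X)$, so that $\varepsilon(x)\in\{0,1\}$ on $D$. If $\lambda(X)=1$, any two bases are joined by exchanges, so there are $x^0,x^1\in D$ with $x^1=x^0+\chi_i-\chi_j$, $i\in X$, and $j\in Y$. If $\lambda(X)=0$, choose $x^0=x^1\in D$, $i\in X$, and $j\in Y$ arbitrarily. Define three affine maps by
\[
o(x):=x^0+\varepsilon(x)(x^1-x^0),\qquad \pi(x):=(x|_X,\ o(x)|_Y),\qquad\sigma(x):=(o(x)|_X,\ x|_Y).
\]
For $x\in D$, the points $x$ and $o(x)$ lie in the same level set of $\varepsilon$ in $D$. By the first fact above, $f$ is M-convex on this level set. Hence $\pi(x),\sigma(x)\in D$, and (\ref{eq:sep}) gives
\begin{align}\label{eq:glue}
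f(x)=f(\pi(x))+f(\sigma(x))-f(o(x))\qquad(x\in D).
\end{align}
The term $f(o(x))=f(x^0)+\varepsilon(x)(f(x^1)-f(x^0))$ is affine in $x$.

The point $\pi(x)$ lies in $D':=\{y\in D\mid y_e=x^0_e\text{ for all }e\in Y\setminus\{j\}\}$. By the first fact again, $f$ restricted to $D'$ is M-convex. It is a quadratic function of the $|X|+1<n$ variables in $X\cup\{j\}$, so it has a laminar representation by induction. In this representation, replace each set $Z$ containing $j$ by $(X\cup\{j\})\setminus Z$. The family remains laminar. Only the affine part changes, because $y(X\cup\{j\})$ is constant on $D'$. Now all sets are contained in $X$, where $\pi(x)$ agrees with $x$. Therefore $f(\pi(x))$ has a laminar representation on $D$ by subsets of $X$.

In the same way, $f(\sigma(x))$ has one by subsets of $Y$. The union of the two families is laminar, so (\ref{eq:glue}) completes the proof.
\end{proof}

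We next describe the decoupling sets in terms of the base polytope. Two sets $X,F$ \emph{cross} if $X\cap F$, $X\setminus F$, $F\setminus X$, and $[n]\setminus(X\cup F)$ are all nonempty. Let $M$ be connected, and call a nonempty proper subset $F$ \emph{essential} if $M|F$ and $M/F$ are both connected. The facets of the convex hull of $D$ are given by the inequalities $x(F)\le\rho(F)$ for essential $F$ (see~\cite{FS05}).

\begin{prop}\label{prop:facet}
If $M$ is connected, then $X$ is decoupling if and only if it crosses no essential set.
\end{prop}
\begin{proof}
(if part). Let $x,y\in D$ with $x(X)=y(X)$, and let $u$ agree with $x$ on $X$ and with $y$ elsewhere. Then $u([n])=r$. If $F$ does not cross $X$, then $u(F)$ equals $x(F)$ or $y(F)$. So $u$ satisfies all facet inequalities, and $u\in D$.

(only-if part). Suppose that $X$ crosses an essential set $F$. Take $i\in X\cap F$, $k\in F\setminus X$, $j\in X\setminus F$, and $l\notin X\cup F$. The bases with $x(F)=\rho(F)$ are the bases of $(M|F)\oplus(M/F)$. By Lemma~\ref{lem:link}~(b) for this matroid, two of them have the form $z+ij$ and $z+kl$. Then $z+ik$ violates $x(F)\le\rho(F)$. Thus $X$ separates a member of a two-element set $\Pi(z,Q)$, and it is not decoupling by Lemma~\ref{lem:laminar}~(b).
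\end{proof}

For the domain in (\ref{eq:ex}), the only essential set that can be crossed is $\{1,2,3\}$. Up to symmetries of the domain, its quadratic M-convex functions are therefore exactly
\[
\ell(x)+c_1(x_1+x_2)^2+c_2(x_1+x_2+x_3)^2+c_3(x_4+x_5)^2\qquad(c_1,c_2,c_3\ge0).
\]

\begin{remark}
After parallel elements are identified, the domains of Types~I, II, and III in~\cite{I18} become a $3$-connected uniform matroid, a circuit, and a free matroid, respectively. In the last two types, every decoupling set has $\lambda\le1$, which explains why only affine functions occur. The same happens for binary matroids. Indeed, by Lemmas~\ref{lem:link}~(e) and~\ref{lem:laminar}~(b), a decoupling set with $\lambda\ge2$ produces a $U_{2,4}$ minor. This agrees with the rigidity of binary matroids~\cite{DW92}.
\end{remark}

\subsection{The Case of the Integer Lattice}\label{subsec:lattice}
We reduce the general case to matroids by Helgason's construction~\cite{H74}.

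\begin{proof}[Proof of Theorem~\ref{thm:char}]
Suppose first that $D\subseteq\mathbf{Z}^n$ is bounded. After a translation, $1\le x_i\le N-1$ on $D$ for some $N$ and all $i$. Replace each $i$ by a block $E_i$ of $N$ new elements. For a 0-1 vector $y$ on the new elements, put $\varphi(y):=(y(E_i))_{i\in[n]}$. Let $\tilde D:=\varphi^{-1}(D)$ and $\tilde q:=q\circ\varphi$.

Then $\tilde D$ is M-convex, and $q_D$ is M-convex if and only if $\tilde q_{\tilde D}$ is. To see this, consider $y,y'\in\tilde D$ and $e\in E_i$ with $y_e>y'_e$. Either $e$ can be exchanged within $E_i$, which changes no value, or $\varphi(y)_i>\varphi(y')_i$ and an exchange for $\varphi(y),\varphi(y')$ can be lifted. Conversely, lift two points of $D$ so that their supports are nested in every block. Then each exchange between the lifts projects to an exchange between the two points.

Also, $X$ is decoupling for $D$ if and only if $\bigcup_{i\in X}E_i$ is decoupling for $\tilde D$. The if part of the theorem follows at once from the matroid case.

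For the only-if part, take a laminar representation of $\tilde q$ on $\tilde D$ by decoupling sets. We may assume $\lambda(X)\ge2$ for all $X\in\cL$. We show that every $X\in\cL$ is a union of blocks. Suppose that $e\in X$ and $e'\notin X$ lie in the same block. As $1\le x_i\le N-1$, they lie in the same component. By Lemma~\ref{lem:link}~(e), $X$ separates a linked pairing, and we can choose it to contain $e$ and $e'$. Indeed, if their component misses the pairing, use Lemma~\ref{lem:link}~(c) and~(b). Otherwise apply Lemma~\ref{lem:link}~(d) to each side, as needed.

Write this pairing as $P=eu|e'v$. Transposing $e$ and $e'$ preserves $\tilde D$ and $\tilde q$. So $P':=e'u|ev$ is linked and $\beta(P')=\beta(P)$. By Lemma~\ref{lem:beta}~(a), $w(P')=w(P)>0$, which contradicts Lemma~\ref{lem:laminar}~(a).

Thus $\cL$ consists of unions of blocks. Averaging over the permutations within blocks makes the affine part a function of $\varphi(y)$ as well. Hence the representation descends to $D$.

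Finally, let $D$ be unbounded, and put $D_N:=D\cap[-N,N]^n$. Exchanges and recombinations of two points stay in any box containing them. Hence $q_D$ is M-convex if and only if $q_{D_N}$ is M-convex for infinitely many $N$, and in that case this holds for all large $N$. The same is true for the property that a given set is decoupling. This proves the if part.

For the only-if part, the spaces of polynomials of degree at most two that vanish on $D_N$ form a decreasing sequence, which stabilizes. So for large $N$, every laminar representation on $D_N$ is valid on $D$. There are only finitely many families $\cL$, so one of them occurs for infinitely many $N$. Its members are decoupling for $D$.
\end{proof}

\section{Finding Laminar Representations in Polynomial Time}\label{sec:algo}
We return to matroids. The variables of loops and coloops are constant on $D$ and can be eliminated, so we assume that every component has at least two elements.

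\subsection{Algorithm}
For unordered pairs of disjoint sets, write $I|K\preceq I'|K'$ if $I\subseteq I'$ and $K\subseteq K'$, possibly after interchanging $I'$ and $K'$. A \emph{cut} is such a pair $C=I|K$ with the following properties.
\begin{description}
\item[(C1):] Every component that meets $I\cup K$ meets both $I$ and $K$.
\item[(C2):] $P\preceq C$ for some linked pairing $P$.
\end{description}
Linked pairings are cuts by Lemma~\ref{lem:link}~(c). We extend (\ref{eq:beta}) to all cuts by
\[
\beta(C):=\min\{\beta(P)\mid P\text{ is linked and }P\preceq C\}.
\]

Let $\langle X\rangle$ be the union of the components cut by $X$. The \emph{trace} of $X$ is the pair
\[
\tr X:=(X\cap\langle X\rangle)\,|\,(\langle X\rangle\setminus X).
\]
If $X$ and $Y$ have the same trace, then $x(X)^2-x(Y)^2$ is affine on $D$. A set $X$ separates a cut $C$ if and only if $C\preceq\tr X$. In particular, if $\lambda(X)\ge2$, then $\tr X$ is a cut by Lemma~\ref{lem:link}~(e).

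The idea of the algorithm is that every trace occurring in a representation is determined by a single linked pairing. For a linked pairing $P=ij|kl$, let $R(P)$ be the set of ordered pairs $(e,e')$ of elements of a common component such that $\{i,j,e\}$ and $\{k,l,e'\}$ are disjoint and
\[
\beta(\{i,j,e\}\,|\,\{k,l,e'\})=\beta(P).
\]
Here $e\in\{i,j\}$ and $e'\in\{k,l\}$ are allowed. Let $\cl P:=I_P|K_P$, where $I_P$ and $K_P$ are the sets of first and second entries of the pairs in $R(P)$. If $I_P$ and $K_P$ are disjoint, then $\cl P$ is a cut with $P\preceq\cl P$.

\begin{description}
\item[Algorithm L (for finding a laminar representation).]
\item[Step 1:] Find the components and all linked pairings, and compute $\beta$ on the linked pairings.
\item[Step 2:] Let $\cC$ be the set of those $\cl P$ whose two sides are disjoint. For $C=I|K\in\cC$, in nonincreasing order of $|I\cup K|$, set
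\[
d(C):=\beta(C)-\sum_{C'\in\cC:\ C'\succ C}d(C').
\]
If a negative value appears, output ``none'' and stop. Let $\cF:=\{C\in\cC\mid d(C)>0\}$.
\item[Step 3:] Check that $I\cup K$ is a union of components for every $I|K\in\cF$, and that $q-\sum_{I|K\in\cF}d(I|K)\,x(I)^2$ is affine on $D$. If either check fails, output ``none'' and stop.
\item[Step 4:] Find a laminar family $\{X_C\mid C\in\cF\}$ with $\tr X_C=C$. If there is no such family, output ``none.'' Otherwise output it with the coefficients $d(C)$ and the affine remainder. \hfill$\Box$
\end{description}

\begin{thm}\label{thm:L}
Algorithm~{\rm L} is correct and can be implemented in polynomial time.
\end{thm}
Theorem~\ref{thm:algo} is an immediate consequence.

\subsection{Proof of Theorem~\ref{thm:L}}
\subsubsection{Validity of Algorithm~L.}
The key is the following Helly-type lemma. For a family $\cL$ and a cut $C$, let $\cL(C)$ be the set of members of $\cL$ that separate $C$.

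\begin{lem}\label{lem:helly}
For every laminar family $\cL$ and every cut $C$, there is a linked pairing $P\preceq C$ with $\cL(P)=\cL(C)$.
\end{lem}
\begin{proof}
Let $\cL^*$ consist of the members of $\cL$ and their complements. No two members of $\cL^*$ cross. For disjoint $I,K$, define $\cS(I,K):=\{S\in\cL^*\mid I\subseteq S,\ S\cap K=\emptyset\}$. We begin with two observations, in which all named elements are distinct.

(i) The families $\cS(ij,kl)$ and $\cS(ie,kl)$ are nested. Otherwise there are $S$ in the first with $e\notin S$ and $S'$ in the second with $j\notin S'$. The elements $i,j,e,k$ show that $S$ and $S'$ cross.

(ii) The family $\cS(i_1i_2i_3,k_1k_2k_3)$ equals one of the three families $\cS(i_ai_b,k_ak_b)$. Otherwise, for each $h\in\{1,2,3\}$ there is $S_h\in\cS(i_ai_b,k_ak_b)$, where $\{a,b,h\}=\{1,2,3\}$, with $i_h\notin S_h$ or $k_h\in S_h$. One of these alternatives occurs for two indices, say $1$ and $2$. If $i_1\notin S_1$ and $i_2\notin S_2$, the elements $i_3,i_2,i_1,k_3$ show that $S_1$ and $S_2$ cross. If $k_1\in S_1$ and $k_2\in S_2$, the elements $i_3,k_1,k_2,k_3$ show the same.

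Let $C=I|K$. Among the linked pairings $ij|kl$ with $i,j\in I$ and $k,l\in K$, choose one for which $\cS(ij,kl)$ is minimal under inclusion. It suffices to show $\cS(ij,kl)=\cS(I,K)$. Suppose, to the contrary, that some $S\in\cS(ij,kl)$ is not in $\cS(I,K)$. Interchanging $I$ and $K$ and taking complements if necessary, we may assume that there is $e\in I\setminus S$.

Suppose that the component of $e$ meets $\{i,j,k,l\}$. By Lemma~\ref{lem:link}~(d), we may assume that $ie|kl$ is linked. Since $S\notin\cS(ie,kl)$, observation (i) gives $\cS(ie,kl)\subsetneq\cS(ij,kl)$. This contradicts minimality.

Suppose that the component of $e$ misses $\{i,j,k,l\}$. By (C1), it contains some $e'\in K$. Label the pairing as in Lemma~\ref{lem:link}~(c). Then $ij|kl$, $ie|ke'$, and $je|le'$ are all linked by Lemma~\ref{lem:link}~(b). By (ii), the family of one of them equals $\cS(ije,kle')$. This is a subfamily of $\cS(ij,kl)$ that does not contain $S$, which again contradicts minimality.
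\end{proof}

Suppose now that $q$ has a laminar representation (\ref{eq:rep}). We may assume $\lambda(X)\ge2$ for all $X\in\cL$. For a cut $C$, let $c(C)$ be the sum of $c_X$ over all $X\in\cL$ with $\tr X=C$. We have $w(C)\le w(P)=\beta(P)$ for every linked $P\preceq C$, with equality for some $P$ by Lemma~\ref{lem:helly}. Hence
\begin{align}\label{eq:mobius}
\beta(C)=w(C)=\sum_{C'\succeq C}c(C')\qquad\text{for every cut }C,
\end{align}
where the sum ranges over cuts.

\begin{lem}\label{lem:cand}
For every $X\in\cL$, we have $\tr X\in\cC$.
\end{lem}
\begin{proof}
Let $\tr X=I|K$. By Lemma~\ref{lem:helly}, there is a linked pairing $P=ij|kl$ with $i,j\in I$, $k,l\in K$, and $\cL(P)=\cL(I|K)$. We show that $\cl P=I|K$. Write $C_{e,e'}:=\{i,j,e\}|\{k,l,e'\}$.

If $e\in I$ and $e'\in K$ lie in a common component, then $P\preceq C_{e,e'}\preceq I|K$. So these three cuts have the same value of $w$, and $(e,e')\in R(P)$ by (\ref{eq:mobius}). Together with (C1), this gives $I\subseteq I_P$ and $K\subseteq K_P$.

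Conversely, let $(e,e')\in R(P)$. Then $w(C_{e,e'})=w(P)$ by (\ref{eq:mobius}). Since $\cL(C_{e,e'})\subseteq\cL(P)$ and all coefficients are positive, these two families are equal. Hence $X$ separates $C_{e,e'}$, that is, $C_{e,e'}\preceq I|K$. As $i\in I$, we get $e\in I$ and $e'\in K$.
\end{proof}

By Lemma~\ref{lem:cand}, $c$ vanishes outside $\cC$. So (\ref{eq:mobius}) shows, by induction along the order in Step~2, that $d=c$ on $\cC$. Thus $\cF$ is the set of traces of members of $\cL$, and both checks in Step~3 succeed. Taking one member of $\cL$ for each trace gives a family as required in Step~4. Hence the algorithm does not output ``none.''

Conversely, suppose that the algorithm outputs a family. For $C=I|K\in\cF$, the first check in Step~3 gives $\tr I=C=\tr X_C$. So $x(X_C)^2-x(I)^2$ is affine on $D$. By the second check, the output is a laminar representation of $q$ on $D$.

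\begin{remark}\label{rem:unique}
By (\ref{eq:mobius}), the numbers $c(C)$ do not depend on the representation. If $M$ is connected, a trace is just a bipartition of $[n]$. In that case the sets with $\lambda\ge2$ in a representation, and their coefficients, are unique once each set is identified with its complement.
\end{remark}

\subsubsection{Time Complexity of Algorithm~L.}
The components are found from the oracle in polynomial time. By Lemma~\ref{lem:link}~(a), one submodular function minimization~\cite{S03} decides whether a pairing is linked. There are $O(n^4)$ pairings, so $|\cC|=O(n^4)$, and Steps~1 and~2 take polynomial time. Step~3 is carried out with Lemma~\ref{lem:beta}~(b). The affine remainder in Step~4 is determined by its values at one base and at the bases obtained from it by one exchange, since these points span the affine hull of $D$.

It remains to find the family in Step~4. If $M$ is connected, we take from each bipartition the side that avoids the element $n$, and test whether these sets form a laminar family. In general we use the following result, in which traces are taken with respect to the given partition.

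\begin{thm}[{\cite[Section~4]{HIMZ19}; see also \cite[Theorem~2.3]{HI19}}]\label{thm:himz}
Suppose that we are given a partition of a finite set into parts of size at least two, and a family of sets each of which cuts at least two parts. In polynomial time, one can find a laminar family with the same set of traces, or decide that none exists.
\end{thm}

We take the components as the parts. Some $C=I|K\in\cF$ may involve only one component. For each such $C$, add a new part $\{u_C,v_C\}$, and replace $C$ by $(I\cup\{u_C\})|(K\cup\{v_C\})$. Theorem~\ref{thm:himz} then applies to the family containing one side of each cut.

A solution of the new instance restricts to a solution of the old one. Conversely, let $\{X_C\}$ solve the old instance, and add the new parts one at a time. By the symmetry between $u_C$ and $v_C$, we may assume $I\subseteq X_C$. Put $u_C$ into every member that contains $X_C$, and $v_C$ into every member that properly contains $X_C$. The family remains laminar, and only the enlarged $X_C$ cuts the new part. So the two instances are equivalent. This proves Theorem~\ref{thm:L}.

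\subsection{Testing M-Convexity}
\begin{proof}[Proof of Theorem~\ref{thm:test}~{\rm(3)}]
Starting from the given point, we can maximize $x(X)$ over $D$ by at most $n$ improving exchanges. This computes $\rho(X)$ and provides an independence oracle. Run Algorithm~L. If it outputs ``none,'' then $q_D$ is not M-convex by Theorem~\ref{thm:char}. Otherwise, by Lemma~\ref{lem:laminar}~(c), it remains to test whether each set $X$ in the output is decoupling.

Let $D_m:=\{x\in D\mid x(X)=m\}$. The set $X$ is decoupling if and only if
\[
\max_{x\in D_m}\sum_{i\in X}g_ix_i+\max_{y\in D_m}\sum_{i\notin X}g_iy_i\le h
\]
for every nonempty $D_m$ and every inequality $\sum_ig_ix_i\le h$ of the given system. Now $D_m$ is the family of common bases of $M$ and a partition matroid. So both maxima are computed in polynomial time by weighted matroid intersection~\cite{S03}.
\end{proof}

\end{document}
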